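# On the Optimality of Linear Classifiers in Adversarially Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes classifier for spherical Gaussian classes is linear, and with two classes a linear classifier remains optimal under adversarial perturbations. Dobriban, Hassani, Hong and Robey conjectured that the same holds under $\ell_2$ perturbations for three classes with collinear means. We prove this conjecture for any number of classes, all priors and all budgets, even against randomized classifiers. We also determine the optimal robust classifier when the means are equidistant, the geometry of neural collapse, and show that nearly optimal classifiers are close to it. These are the only two geometries in which linear classifiers are optimal for every prior and budget. For equidistant means, our main tool is a two-stage scheme that translates each class and refits the Bayes classifier. With three or more classes, the refitted accuracy can bound every deterministic classifier even when each translation exceeds the attack budget.

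## 1 Introduction

Accurate classifiers can often be misled by small changes to their inputs [1]. Adversarial training [2] responds by maximizing the accuracy under the worst perturbation within a budget. To judge the result, one needs to know what the best classifier for this objective is. On clean data the Bayes rule gives the answer pointwise. Under attack, a prediction is correct only if it is correct on a whole ball, so decisions at nearby points are coupled and few exact solutions are known.

Gaussian classes are the basic test case, and the two-class problem with a shared covariance is well understood [3, 4, 5, 6]. Dobriban et al. [6] went on to study three classes with collinear means. They found the best *interval classifier*, which thresholds the projection onto the line of the means, and showed that it can abruptly abandon the middle class. They proved it optimal within a restricted family of classifiers and conjectured that it is optimal among all of them.

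However, the two-class arguments do not extend directly. A middle class is attacked from both sides, and for means off a line the boundaries meet at junctions that interact with the attack. We approach the first difficulty by sliding thresholds and rounding, and the second by a translation argument that parallels the two-stage scheme of Wang, Pan and Wang [7]. In that scheme, the attack on a fixed linear classifier translates each of two classes, and a Bayes-optimal linear classifier is then fitted to the translated data. They use it as a proxy for adversarial training in a study of spurious correlations. Here, translating and refitting gives an exact certificate for multiclass problems.

Our results identify the configurations of means for which linear classifiers are always optimal under $\ell_2$ attacks.

- We prove the conjecture of [6] for any number $K$ of collinear classes, all priors and all budgets. Randomization does not help, and the optimum is computed in $O(K^3)$ steps (Theorem 5).
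- For $K$ equidistant means, one round of the two-stage scheme gives the optimal deterministic classifier. A stability bound holds uniformly in $K$, the dimension and the priors (Theorem 6). The method also solves multiclass models under $\ell_p$ and $\ell_\infty$ attacks (Corollary 9).
- For every other configuration, there are priors and budgets for which no linear classifier is optimal (Corollary 11). For affinely independent means that are not equidistant, this happens for all positive priors and all small budgets (Theorem 10).

## 2 Related Work

**Robust classification of Gaussian data.** Bhagoji et al. [3] solved the balanced two-class problem by translating the two classes toward each other, and Lemma 3 extends their argument. Related two-class solutions and statistical rates appear in [4, 5]. The closest work is [6]. Besides the three-class results above, it handles two classes with unequal priors and proves a two-class stability theorem using Gaussian isoperimetry. For more classes, there are defenses based on generalized likelihood ratios [8] and certified lower bounds on accuracy [9]. To our knowledge, the conjecture of [6] has remained open, and the optimal classifier for $K\ge3$ equidistant means was unknown. Such means arise in the last layer of trained networks [10].

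**General bounds and boundary geometry.** Optimal transport and conflict hypergraphs characterize the best robust accuracy of *randomized* multiclass classifiers [11, 12], which can exceed that of deterministic ones [13]. Proposition 8 shows that such bounds cannot give Theorem 6 for all budgets. For two classes, [14] derived first-order conditions on optimal boundaries, [15] described the optimal classifiers on the line, and [16] bounded their distance to the Bayes classifier for small budgets. We use multiclass versions of these first-order conditions and prove them directly. Constraining only the pairwise differences of class-wise vectors is the idea behind the paired calibrations of Lawlor and Morgan [17] for soap films. Lemma 3 is an analogue at a positive radius.

## 3 Optimal Classifiers under Adversarial Perturbation

### 3.1 Overview

We compare robust accuracy on the original data with clean accuracy on translated data. For equidistant means, a single translation per class accounts for the attack on all of its boundaries. For collinear means, a middle class would need two opposite translations, so we treat each threshold separately. For the converse, we show that adjacent robust regions of an optimal linear classifier have faces that are translates of each other, which restricts the means. Proofs are in the appendix.

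### 3.2 Data Modeling

The label $Y\in\{1,\dots,K\}$ has priors $\pi_i$, which are positive unless stated otherwise. Given $Y=i$, the input is $X\sim\mathcal N(\mu_i,I_d)$, and the means are distinct. Any common variance reduces to this case by scaling. We write $\varphi$ for the standard Gaussian density, $\Phi$ for the univariate distribution function, and $\rho_i(x)=\pi_i\varphi(x-\mu_i)$.

The attack has budget $\epsilon>0$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. It is the Euclidean norm $|\cdot|$ except in Lemmas 2 and 3 and Corollary 9. A *classifier* is a Borel map $f:\mathbb R^d\to\{1,\dots,K\}$. Its robust regions, which are closed sets, and its robust accuracy are
$$
U_i(f)=\{x: f(x+\delta)=i\text{ whenever }\|\delta\|<\epsilon\},\qquad Acc_\epsilon(f)=\sum_i\int_{U_i(f)}\rho_i .
$$
We call $f$ *optimal* if it attains $Acc^*_\epsilon=\sup_f Acc_\epsilon(f)$. It *retains* class $i$ if $U_i(f)$ has positive measure. Using closed balls gives the same accuracy, since the points at distance exactly $\epsilon$ from any set form a null set.

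A *randomized classifier* is a Borel map $p$ from $\mathbb R^d$ to probability vectors. Its robust accuracy is
$$
Acc_\epsilon(p)=\sum_i\int\rho_i(x)\inf_{\|\delta\|<\epsilon}p_i(x+\delta)\,dx .
$$
A *linear classifier* maximizes affine scores $\ell_i(x)=\langle w_i,x\rangle+b_i$ over a nonempty subset of the classes, breaking ties by the smallest index.

### 3.3 Bayes-Optimal Classifier and Robust Regions

We first record two known facts.

**Lemma 1 (Bayes classifier).** *For classes $\mathcal N(\nu_i,I_d)$ with priors $\pi_i$, the largest clean accuracy is $B(\nu)=\int\max_i\pi_i\varphi(x-\nu_i)\,dx$. It is attained by the linear classifier $g_\nu$ with scores $\langle\nu_i,x\rangle-|\nu_i|^2/2+\log\pi_i$.*

**Lemma 2 (Separation; see [18]).** *The robust regions of a classifier are at mutual distance at least $2\epsilon$. Conversely, any sets at mutual distance at least $2\epsilon$ are contained in the robust regions of some classifier.*

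Both directions hold because two open $\epsilon$-balls are disjoint exactly when their centers are at least $2\epsilon$ apart.

### 3.4 Two-stage Certificate for Robust Accuracy

We translate class $i$ by $-v_i$ and refit the Bayes classifier to the means $\nu_i=\mu_i-v_i$. An actual attack would require $\|v_i\|\le\epsilon$. Against deterministic classifiers, a weaker condition suffices.

**Lemma 3 (Pairwise shift bound).** *Suppose $\|v_i-v_j\|\le2\epsilon$ for all $i,j$. For every classifier $f$, the sets $U_i(f)-v_i$ are disjoint up to null sets, and $Acc_\epsilon(f)\le B(\nu)$. If in addition*
$$
\langle\nu_i-\nu_j,v_i\rangle=\epsilon\,\|\nu_i-\nu_j\|_*\quad\text{for all }i\ne j, \tag{1}
$$
*then $g_\nu$ is optimal and $Acc^*_\epsilon=B(\nu)$.*

Condition (1) says that the one translation $-v_i$ reduces every margin of class $i$ as much as an attack aimed at that margin would.

### 3.5 Optimal Robust Classifier for Collinear Means

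Let $\mu_i=\mu_\perp+m_iu$, where $|u|=1$, $\mu_\perp\perp u$ and $m_1<\dots<m_K$. At a threshold with class $i$ on the left and class $j$ on the right, the attack moves the two means to $m_i+\epsilon$ and $m_j-\epsilon$. If $m_j-m_i>2\epsilon$, refitting gives the threshold and error
$$
\tau_{ij}=\frac{m_i+m_j}{2}+\frac{\log(\pi_i/\pi_j)}{m_j-m_i-2\epsilon},\qquad
e_{ij}=\pi_i\Phi(m_i+\epsilon-\tau_{ij})+\pi_j\Phi(\tau_{ij}-m_j+\epsilon).
$$
Call a chain of classes $i_0<\dots<i_r$, with $r\ge0$, *admissible* if consecutive means, and also consecutive thresholds $\tau_{i_{k-1}i_k}$, increase by more than $2\epsilon$. Its *interval classifier* cuts $\langle u,x\rangle$ at these thresholds and predicts $i_0,\dots,i_r$ in order. This classifier is linear, with scores $\ell_{i_k}(x)=\sum_{l=1}^k(\langle u,x\rangle-\tau_{i_{l-1}i_l})$. The best robust accuracy of such a classifier is
$$
V(\epsilon)=\max_{\text{admissible chains}}\Big[\sum_{k=0}^r\pi_{i_k}-\sum_{k=1}^r e_{i_{k-1}i_k}\Big]. \tag{2}
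$$

We first compare it with *step classifiers* on the line. These have finitely many thresholds, and their labels may repeat and appear in any order.

**Lemma 4 (Step classifiers).** *For $d=1$, every step classifier has robust accuracy at most $V(\epsilon)$.*

A rounding argument then removes all restrictions on the competitor.

**Theorem 5 (Collinear means).** *For collinear means and all $K$, $d$, priors and budgets, every deterministic or randomized classifier has robust accuracy at most $V(\epsilon)$. Hence the interval classifier of a best admissible chain is optimal.*

The case of three classes and deterministic competitors gives the conjecture of [6]. Algorithm 1 evaluates (2) in $O(K^3)$ steps.

**Algorithm 1: Optimal robust accuracy for collinear means (Python-like pseudocode)**

```python
best = {}  # best[i, j]: top value of an admissible chain ending in i, j
for j in range(K):
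    for i in range(j):
        if m[j] - m[i] > 2 * eps:
            prev = [best[h, i] for h in range(i)
                    if (h, i) in best and tau[i, j] - tau[h, i] > 2 * eps]
            best[i, j] = max([pi[i]] + prev) + pi[j] - e[i, j]
value = max(list(pi) + list(best.values()))
```

### 3.6 Optimal Robust Classifier for Equidistant Means

Suppose $|\mu_i-\mu_j|=D$ for all $i\ne j$, and choose the origin so that $\sum_i\mu_i=0$. Each robust region of the clean Bayes classifier is then its closed decision region translated by $v_i=(2\epsilon/D)\mu_i$. This vector has length $\epsilon\sqrt{2(K-1)/K}$, which exceeds the budget when $K\ge3$. However, $|v_i-v_j|=2\epsilon$, so Lemma 3 applies.

**Theorem 6 (Equidistant means).** *Let $\alpha=\max\{1-2\epsilon/D,0\}$. The linear classifier*
$$
g(x)=\arg\max_i\big[\alpha\langle\mu_i,x\rangle+\log\pi_i\big]
$$
*is optimal. If $2\epsilon\ge D$, then $Acc^*_\epsilon=\max_i\pi_i$. If $2\epsilon<D$, then with $a=(D-2\epsilon)/\sqrt2$ and $Z\sim\mathcal N(0,1)$,*
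$$
Acc^*_\epsilon=\sum_i\pi_i\,\mathbb E\prod_{j\ne i}\Phi\Big(Z+a+\frac1a\log\frac{\pi_i}{\pi_j}\Big). \tag{3}
$$
*In this case, every classifier $f$ with $Acc_\epsilon(f)=Acc^*_\epsilon-\Delta$ satisfies*
$$
\mathbb P\big(X\in U_Y(f)\,\triangle\,U_Y(g)\big)\le\Delta+4\sqrt{\frac{\Delta}{D-2\epsilon}} . \tag{4}
$$

For $2\epsilon<D$, robustness therefore amounts to raising the priors to the power $D/(D-2\epsilon)$, and the optimal robust regions are unique up to null sets. When $K=2$, Theorems 5 and 6 both recover the classifier of [6]. The two-class tradeoff found there also extends.

**Corollary 7 (Tradeoff under class imbalance).** *For equidistant means and $2\epsilon<D$, some classifier maximizes both clean and robust accuracy if and only if the priors are uniform.*

Translations longer than the budget cannot be avoided in general. The Bayes accuracy after any actual attack bounds randomized classifiers too, and here they can do strictly better.

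**Proposition 8 (Gap to randomized classifiers).** *Take $K\ge3$ equidistant means with uniform priors, and let $D/2\le\epsilon<D\sqrt{(K-1)/(2K)}$. Some randomized classifier has robust accuracy greater than $Acc^*_\epsilon=1/K$.*

Lemma 3 also solves models in which each class has its own block of features, or is described by binary attributes.

**Corollary 9 (Other norms).** *The refitted classifier $g_\nu$ is optimal for all priors and budgets in each of the following cases.*

*(a) The attack is $\ell_p$, with $1\le p\le\infty$ and $1/p+1/q=1$. The input has $K$ blocks, and $\mu_i$ equals a fixed vector $\theta$ on block $i$ and zero elsewhere. The shift $v_i$ equals $\xi$ on block $i$ and zero elsewhere, where $\xi$ is the Euclidean projection of $\theta$ onto the $\ell_p$ ball of radius $2^{1/q}\epsilon$.*

*(b) The attack is $\ell_\infty$, and the coordinates of the means are $\mu_{in}=s_{in}\theta_n$, with $\theta_n\ge0$ and arbitrary signs $s_{in}\in\{\pm1\}$. The shift is $v_{in}=s_{in}\min\{\theta_n,\epsilon\}$.*

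### 3.7 Linear Classifiers for General Means

We return to $\ell_2$ attacks and show that the two solved geometries are exceptional.

**Theorem 10 (Failure of linear classifiers).** *Let the means be affinely independent. If a linear classifier is optimal, the classes it retains have equidistant means. If the means are not equidistant and*
$$
2\epsilon<\min_k\operatorname{dist}\big(\mu_k,\operatorname{conv}\{\mu_j:j\ne k\}\big), \tag{5}
$$
*then no linear classifier is optimal, for any positive priors.*

Together with Theorems 5 and 6, this classifies all configurations.

**Corollary 11 (Characterization).** *For given distinct means, an optimal linear classifier exists for every budget and every prior vector, with zero entries allowed, if and only if the means are collinear or equidistant.*

In the remaining configurations, the loss from using a linear classifier is bounded.

**Proposition 12 (Loss of linear classifiers).** *Let $K\ge3$, with arbitrary means and budget. For every classifier $f$, there is a linear classifier whose robust error on each class is at most $K-1$ times that of $f$.*

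**Implication (Geometry of robust boundaries).** On clean data, the Bayes boundaries are flat for every configuration of means. Under attack, keeping three non-collinear classes with an optimal linear classifier requires boundaries that meet at $120^\circ$. An arbitrarily small budget therefore makes linear classifiers suboptimal for every nondegenerate triangle that is not equilateral.

## 4 Examples

The following examples evaluate the formulas above and involve no simulation.

Take the example of [6], with means $-1,0,1$ and priors $0.35,0.30,0.35$. At $\epsilon=0.02$, the best chain keeps all three classes, with thresholds near $\pm0.339$ and accuracy about $0.593$. The chain of the two outer classes reaches about $0.586$. At $\epsilon=0.1$, these accuracies become about $0.556$ and $0.571$, so the middle class is dropped. By Theorem 5, no nonlinear or randomized classifier does better at either budget, in any ambient dimension.

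For equidistant means with $D=8$ and $\epsilon=2$, the optimal robust classifier is the clean Bayes classifier for the squared priors. A class that is ten times rarer than another is treated as a hundred times rarer.

For the means $(0,0)$, $(4,0)$ and $(0,4)$, the right side of (5) is $2\sqrt2$. No linear classifier is optimal for any $0<\epsilon<\sqrt2$, even with uniform priors. By Proposition 12, the loss in robust error is at most a factor of two.

## 5 Discussion

Translating the classes and refitting the Bayes classifier gives exact solutions to multiclass robust classification. Applied at each threshold, it describes the optimal interval classifier in the conjecture of [6], which we prove by sliding and rounding. Applied with pairwise constraints on the translations, it solves the equidistant case. These are the only geometries in which linear classifiers are always optimal under $\ell_2$ attacks.

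**Broader Impact.** Formulas (2) and (3) give exact baselines for evaluating multiclass defenses. They also show that neglect of rare classes can come from the robust objective itself, in which case better optimization will not remove it.

**Limitations.** We assume known Gaussian classes with a common spherical covariance. Theorem 10 rules out linear classifiers without identifying the optimal nonlinear one. We do not determine the best randomized classifier for equidistant means, or whether the factor in Proposition 12 is sharp. Corollary 11 concerns all priors and budgets at once, and other configurations can still have optimal linear classifiers for particular parameters.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

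[3] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[4] M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[5] C. Dan, Y. Wei and P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020.

[6] E. Dobriban, H. Hassani, D. Hong and A. Robey. Provable tradeoffs in adversarially robust classification. IEEE Transactions on Information Theory, 2023. arXiv:2006.05161.

[7] Y. Wang, Z. Pan and X. Wang. On the effects of adversarial perturbations on distribution robustness. arXiv:2601.16464, 2026.

[8] B. Puranik, U. Madhow and R. Pedarsani. Generalized likelihood ratio test for adversarially robust hypothesis testing. IEEE Transactions on Signal Processing, 2022.

[9] K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou and R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.

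[10] V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[11] N. García Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. JMLR, 2023.

[12] S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. NeurIPS, 2023.

[13] L. Gnecco-Heredia et al. Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory. AISTATS, 2025.

[14] N. García Trillos and R. Murray. Adversarial classification: Necessary conditions and geometric flows. JMLR, 2022.

[15] N. S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956, 2024.

[16] R. Morris, R. Murray and K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

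[17] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. Pacific Journal of Mathematics, 1994.

[18] Y.-Y. Yang, C. Rashtchian, Y. Wang and K. Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. AISTATS, 2020.

## A Appendix

### A.1 Proof of Lemma 3

**Lemma 3 (Pairwise shift bound).** *If $\|v_i-v_j\|\le2\epsilon$ for all $i,j$, the sets $U_i(f)-v_i$ are disjoint up to null sets and $Acc_\epsilon(f)\le B(\nu)$. Under (1), $g_\nu$ attains this bound.*

*Proof.* For $0<c<1$, the sets $U_i(f)-cv_i$ are disjoint. Indeed, a common point would give points of two robust regions at distance $c\|v_i-v_j\|<2\epsilon$, contradicting Lemma 2. Translation is continuous in $L^1_{\mathrm{loc}}$, so letting $c\to1$ shows that the sets $W_i=U_i(f)-v_i$ overlap only in null sets. Therefore
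$$
Acc_\epsilon(f)=\sum_i\int_{W_i}\pi_i\varphi(x-\nu_i)\,dx\le B(\nu). \tag{6}
$$

Now assume (1), and let $\ell_i$ be the scores of $g_\nu$. For $\|\delta\|<\epsilon$ and $j\ne i$,
$$
(\ell_i-\ell_j)(x+\delta)\ge(\ell_i-\ell_j)(x)-\epsilon\|\nu_i-\nu_j\|_*=(\ell_i-\ell_j)(x-v_i).
$$
Hence $g_\nu(x-v_i)=i$ implies $x\in U_i(g_\nu)$. Given $Y=i$, we have $X-v_i\sim\mathcal N(\nu_i,I_d)$. Lemma 1 then gives $Acc_\epsilon(g_\nu)\ge B(\nu)$. ∎

### A.2 Proof of Lemma 4

**Lemma 4 (Step classifiers).** *For $d=1$, every step classifier has robust accuracy at most $V(\epsilon)$.*

*Proof.* Consider labels $y_0,\dots,y_r$ and thresholds $-\infty=t_0\le t_1\le\dots\le t_r\le t_{r+1}=\infty$. Call the possibly empty interval $I_k=(t_k+\epsilon,t_{k+1}-\epsilon)$ the *core* of piece $k$, and set
$$
A_\epsilon(y,t)=\sum_{k=0}^r\int_{I_k}\rho_{y_k}.
$$
When $(y,t)$ lists the maximal constant pieces of a step classifier, this is its robust accuracy.

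Fix $N$. There are finitely many label sequences with $r\le N$. For each, $A_\epsilon$ is continuous on the compact set of ordered thresholds in $[-\infty,\infty]$. Choose a maximizer over all $r\le N$ with the smallest $r$. It suffices to show that it comes from an admissible chain.

No core is empty. Otherwise we could absorb that piece into a neighbor, keeping the neighbor's label, which reduces $r$ without decreasing $A_\epsilon$. Thus $t_1,\dots,t_r$ are finite and $t_{k+1}-t_k>2\epsilon$.

Fix $1\le k\le r$, and write $i=y_{k-1}$ and $j=y_k$. Let the $k$-th threshold $t$ vary in $(t_{k-1}+2\epsilon,\,t_{k+1}-2\epsilon)$. The derivative of $A_\epsilon$ is $\rho_i(t-\epsilon)-\rho_j(t+\epsilon)$, which has the sign of
$$
\log\frac{\rho_i(t-\epsilon)}{\rho_j(t+\epsilon)}
=\log\frac{\pi_i}{\pi_j}-(m_j-m_i-2\epsilon)\Big(t-\frac{m_i+m_j}2\Big). \tag{7}
$$

If $m_j-m_i<2\epsilon$, then (7) is strictly increasing. In that case $A_\epsilon$ has no local maximum in this range, a contradiction.

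If $m_j-m_i=2\epsilon$, then (7) is constant and must vanish. Sliding $t$ to an end of its range produces a maximizer with the same $r$ and an empty core, again a contradiction.

Hence $m_j-m_i>2\epsilon$, and setting (7) to zero gives $t_k=\tau_{ij}$. The labels form an admissible chain, so the maximum is at most $V(\epsilon)$. ∎

### A.3 Proof of Theorem 5

**Theorem 5 (Collinear means).** *For collinear means, every deterministic or randomized classifier has robust accuracy at most $V(\epsilon)$.*

*Proof.* By Appendix A.2, $V(\epsilon)$ is the maximum of $A_\epsilon(y,t)$ over $r\le K-1$. Each of these functions is $2K$-Lipschitz in $\epsilon$, so $V$ is continuous.

*Rounding on the line.* Let $d=1$, and let $p$ be a randomized classifier. Take a grid $-T=z_0<\dots<z_N=T$ with spacing at most $h<\epsilon$. Define
$$
\Omega_k=\{(i,s):1\le i\le K,\ 0<s\le p_i(z_k)\},
$$
a union of segments of total length one.

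Draw $(L_0,S_0)$ uniformly from $\Omega_0$. Given $(L_k,S_k)$, keep this state if it lies in $\Omega_{k+1}$. Otherwise, draw the next state uniformly from $\Omega_{k+1}\setminus\Omega_k$. The sets $\Omega_k\setminus\Omega_{k+1}$ and $\Omega_{k+1}\setminus\Omega_k$ have equal length, so by induction $(L_k,S_k)$ is uniform on $\Omega_k$. A state that lies in $\Omega_a\cap\dots\cap\Omega_b$ at step $a$ is kept through step $b$. Therefore
$$
\mathbb P(L_a=\dots=L_b=i)\ge\min_{a\le k\le b}p_i(z_k). \tag{8}
$$

Let $F$ be the random step classifier that predicts $L_k$ where $z_k$ is the nearest grid point, with ties going left. Fix $|x|\le T$. The values of $F$ on $(x-\epsilon+h,\,x+\epsilon-h)$ come from consecutive grid points, all at distance less than $\epsilon$ from $x$. By (8), $F$ equals $i$ on this interval with probability at least $\inf_{|\delta|<\epsilon}p_i(x+\delta)$. Integrating against $\rho_i$, summing over $i$ and applying Lemma 4 with budget $\epsilon-h$, we get
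$$
Acc_\epsilon(p)-\mathbb P(|X|>T)\le\mathbb E\,Acc_{\epsilon-h}(F)\le V(\epsilon-h).
$$
Letting $T\to\infty$ and $h\to0$ gives $Acc_\epsilon(p)\le V(\epsilon)$.

*Higher dimensions.* Write $X=X_\perp+\langle u,X\rangle u$. The component $X_\perp$ is independent of the pair $(\langle u,X\rangle,Y)$. Condition on $X_\perp=z$ and restrict the attack to multiples of $u$, which can only increase the accuracy. The result for the line, applied to $s\mapsto p(z+su)$, bounds the conditional accuracy by $V(\epsilon)$. Averaging over $z$ proves the bound. The interval classifier of a best admissible chain attains it. ∎

### A.4 Proof of Theorem 6

**Theorem 6 (Equidistant means).** *The classifier $g$ is optimal. Its accuracy is $\max_i\pi_i$ if $2\epsilon\ge D$. Otherwise, (3) and (4) hold.*

*Proof.* Since the means are centered and equidistant,
$$
|\mu_i|^2=\frac{K-1}{2K}D^2,\qquad\langle\mu_i-\mu_j,\mu_i\rangle=\frac{D^2}2\quad(j\ne i).
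$$
Take $v_i=(1-\alpha)\mu_i$, so that $\nu_i=\alpha\mu_i$ and $g_\nu=g$. Then $|v_i-v_j|=(1-\alpha)D\le2\epsilon$. Either $\alpha=0$ or $(1-\alpha)D=2\epsilon$, and in both cases
$$
\langle\nu_i-\nu_j,v_i\rangle=\alpha(1-\alpha)D^2/2=\epsilon\alpha D=\epsilon|\nu_i-\nu_j|.
$$
By Lemma 3, $g$ is optimal and $Acc_\epsilon^*=B(\nu)$. For $\alpha=0$, this equals $\max_i\pi_i$.

Now let $D'=D-2\epsilon>0$. The Bayes accuracy depends on the means only through their pairwise distances, which all equal $D'$. We may therefore compute it for means equal to $a$ times the standard basis vectors of $\mathbb R^K$. With independent standard Gaussians $Z_j$, class $i$ is then classified correctly when
$$
a(a+Z_i)+\log\pi_i>aZ_j+\log\pi_j\quad\text{for all }j\ne i.
$$
Conditioning on $Z_i$ gives (3).

*Stability.* Let $\tilde\rho_i=\pi_i\varphi(\cdot-\nu_i)$ and $W_i=U_i(f)-v_i$. For $t\ge0$, define
$$
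C_i^t=\{x:\tilde\rho_i(x)\ge e^t\tilde\rho_j(x)\text{ for all }j\ne i\},\qquad C_i=C_i^0 .
$$
By (1), $U_i(g)=C_i+v_i$. By (6),
$$
\Delta=\int\Big(\max_j\tilde\rho_j-\sum_j\tilde\rho_j\mathbf 1_{W_j}\Big).
$$
Almost everywhere, the integrand is nonnegative, and on $C_i^t\setminus W_i$ it is at least $(1-e^{-t})\tilde\rho_i$.

Since $\langle\nu_i-\nu_j,\nu_i\rangle=D'^2/2$, we have $C_i^t=C_i+2t\nu_i/D'^2$. This translation has length at most $\sqrt2\,t/D'$. A translation changes the Gaussian measure of a set by at most half its length, so $\int_{C_i\setminus C_i^t}\tilde\rho_i\le\pi_it/D'$. Using $(1-e^{-t})^{-1}\le1+1/t$, we obtain for every $t>0$
$$
Q:=\sum_i\int_{C_i\setminus W_i}\tilde\rho_i\le\frac t{D'}+\Big(1+\frac1t\Big)\Delta .
$$
Taking the infimum over $t$ gives $Q\le\Delta+2\sqrt{\Delta/D'}$. Finally, $\sum_i\int_{W_i\setminus C_i}\tilde\rho_i=Q-\Delta$, so the probability in (4) equals $2Q-\Delta$. ∎

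### A.5 Proof of Corollary 7

**Corollary 7 (Tradeoff under class imbalance).** *For equidistant means and $2\epsilon<D$, clean and robust accuracy have a common maximizer if and only if the priors are uniform.*

*Proof.* For uniform priors, $g=g_\mu$. Conversely, let $f$ maximize both accuracies. Then $f=g_\mu$ almost everywhere. An open ball on which $f=i$ therefore lies in the interior of the $i$-th decision region of $g_\mu$, so $U_i(f)\subseteq U_i(g_\mu)$. Hence $g_\mu$ is also optimal, and (4) shows that $U_i(g_\mu)$ and $U_i(g)$ agree up to a null set.

These two sets are
$$
\{x:\langle\mu_i-\mu_j,x\rangle\ge\epsilon D-c\log(\pi_i/\pi_j)\text{ for all }j\ne i\},
$$
with $c=1$ and $c=1/\alpha>1$, respectively. The normals are linearly independent, so the offsets must agree. This forces $\pi_i=\pi_j$ for all $j$. ∎

### A.6 Proof of Proposition 8

**Proposition 8 (Gap to randomized classifiers).** *For $K\ge3$ equidistant means, uniform priors and $D/2\le\epsilon<R:=D\sqrt{(K-1)/(2K)}$, some randomized classifier has robust accuracy above $1/K$.*

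*Proof.* Let $p_i(x)$ be proportional to $\exp(\kappa\langle\mu_i,x\rangle)$, with $\kappa>0$. The means sum to zero and the softmax has bounded second derivatives, so
$$
p_i(x)=\frac1K+\frac\kappa K\langle\mu_i,x\rangle+O(\kappa^2|x|^2)
$$
uniformly in $x$. Since $|\mu_i|=R$,
$$
Acc_\epsilon(p)=\frac1K+\frac\kappa K R(R-\epsilon)+O(\kappa^2).
$$
This exceeds $1/K$ for small $\kappa$, whereas $Acc_\epsilon^*=1/K$ by Theorem 6. ∎

### A.7 Proof of Corollary 9

**Corollary 9 (Other norms).** *The classifier $g_\nu$ is optimal in the block model (a) and the binary attribute model (b).*

*Proof.* We verify the hypotheses of Lemma 3.

(a) We have $\|v_i-v_j\|_p=2^{1/p}\|\xi\|_p\le2\epsilon$. The projection $\xi$ maximizes $\langle\theta-\xi,\cdot\rangle$ over the $\ell_p$ ball of radius $2^{1/q}\epsilon$. Hence
$$
\langle\nu_i-\nu_j,v_i\rangle=\langle\theta-\xi,\xi\rangle=2^{1/q}\epsilon\|\theta-\xi\|_q=\epsilon\|\nu_i-\nu_j\|_q .
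$$

(b) We have $\|v_i\|_\infty\le\epsilon$. If $\nu_{in}\ne\nu_{jn}$, then $\theta_n>\epsilon$ and $s_{jn}=-s_{in}$, so $v_{in}=\epsilon\operatorname{sign}(\nu_{in}-\nu_{jn})$. Summing over coordinates gives $\langle\nu_i-\nu_j,v_i\rangle=\epsilon\|\nu_i-\nu_j\|_1$. ∎

### A.8 Proof of Theorem 10

**Theorem 10 (Failure of linear classifiers).** *For affinely independent means, an optimal linear classifier retains classes with equidistant means. If the means are not equidistant and (5) holds, no linear classifier is optimal.*

*Proof.* Let $I$ be the set of classes retained by an optimal linear classifier. For the first claim, we may assume $|I|\ge3$. Deleting the other scores can only enlarge the robust regions of the classes in $I$, so we assume that only these scores are present. Their weights $w_i$ are distinct, since of two classes with equal weights one is never predicted. Put
$$
n_{ij}=\frac{w_j-w_i}{|w_j-w_i|},\qquad t_{ij}=\frac{b_i-b_j}{|w_j-w_i|}.
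$$
The robust regions are the full-dimensional polyhedra
$$
U_i=\{x:\langle n_{ij},x\rangle\le t_{ij}-\epsilon\text{ for all }j\in I\setminus\{i\}\}.
$$
Let $F_{ij}$ be the part of $U_i$ on which constraint $j$ is tight. We call it a *facet* if it has dimension $d-1$.

At a relative interior point of a facet $F_{ij}$, no other constraint $k$ is tight. Otherwise $j$ and $k$ would define the same half-space. After possibly exchanging them, we would have $\ell_j=(1-c)\ell_i+c\ell_k$ with $0<c<1$. Class $j$ could then be predicted only on a hyperplane, although it is retained.

*Step 1: facets come in translated pairs.* For $x\in U_i$ and $y\in U_k$ with $k\ne i$,
$$
|y-x|\ge\langle n_{ik},y-x\rangle\ge2\epsilon .
$$
So $|y-x|=2\epsilon$ forces $x\in F_{ik}$ and $y=x+2\epsilon n_{ik}\in F_{ki}$.

Let $x$ be in the relative interior of a facet $F_{ij}$. Then $\operatorname{dist}(x,U_k)>2\epsilon$ for all $k\ne i,j$. If also $\operatorname{dist}(x,U_j)>2\epsilon$, we could add a small ball around $x$ to $U_i$ and keep the sets separated. By Lemma 2, this would strictly increase the accuracy. Hence $x+2\epsilon n_{ij}\in F_{ji}$.

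Taking closures shows that $F_{ji}$ contains a translate of $F_{ij}$, so it is also a facet. Exchanging $i$ and $j$ gives
$$
F_{ji}=F_{ij}+2\epsilon n_{ij}. \tag{9}
$$
We call such $i$ and $j$ *adjacent*.

*Step 2: normals follow the means.* Let $i,j$ be adjacent, and write $n=n_{ij}$. Take a closed $(d-1)$-dimensional ball $S$ in the relative interior of $F_{ij}$. For small $s>0$, let $S_s$ be the concentric ball whose radius is larger by $2\sqrt{\epsilon s}$. Add the cylinder $S+(0,s]n$ to $U_i$, and remove the cylinder $S_s+[2\epsilon,2\epsilon+s]n$ from $U_j$.

The sets stay separated. Compare an added point with a remaining point of $U_j$. Either they differ by at least $2\epsilon$ along $n$, or their squared distance is at least $(2\epsilon-s)^2+4\epsilon s\ge4\epsilon^2$. All other regions are at distance more than $2\epsilon$ from the compact set $S$, so they are unaffected for small $s$.

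The accuracy changes by at least
$$
s\int_S\big[\rho_i(z)-\rho_j(z+2\epsilon n)\big]\,dz+o(s).
$$
Since $S$ is arbitrary, optimality gives $\rho_i(z)\le\rho_j(z+2\epsilon n)$ on $F_{ij}$. By (9), exchanging $i$ and $j$ gives equality. The logarithm of the ratio of the two sides is affine in $z$, with gradient $\mu_i-\mu_j+2\epsilon n$. It vanishes on a facet with normal $n$, so $\mu_j-\mu_i$ is parallel to $n_{ij}$.

*Step 3: adjacency is connected.* Choose $z$ such that the numbers $\langle w_k,z\rangle$, $k\in I$, are distinct. Let $J$ be a component of the adjacency graph, and let $i$ maximize $\langle w_i,z\rangle$ over $J$. The polyhedron $U_i$ is cut out by its facet constraints, whose indices lie in $J$. Hence $U_i+sz\subseteq U_i$ for all $s\ge0$.

Every constraint of $U_i$ must hold along these rays, so $\langle w_k-w_i,z\rangle\le0$ for all $k\in I$. Thus every component contains the unique maximizer over $I$, and there is only one component.

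*Step 4: the retained means are equidistant.* Along the edges of a spanning tree, the vectors $\mu_j-\mu_i$ are linearly independent. By Step 2, so are the vectors $w_j-w_i$. The weights are therefore affinely independent.

Let $H$ be the span of their differences. For each $i$, the normals $n_{ij}$ form a basis of $H$. So $U_i\cap H$ is a simplicial cone with an apex $a_i$, and every $F_{ij}$ is a facet. The point $a_i$ is the only extreme point of $F_{ij}\cap H$, so (9) gives $a_j-a_i=2\epsilon n_{ij}$. For distinct $i,j,k\in I$, it follows that
$$
n_{ij}+n_{jk}+n_{ki}=0 .
$$
These three vectors span a plane, so this is their only linear relation up to scale. By Step 2, $\mu_j-\mu_i=c_{ij}n_{ij}$ for some scalars $c_{ij}$. Summing around the triangle gives $c_{ij}=c_{jk}=c_{ki}$. Every triple of retained means is thus equilateral, which proves the first claim.

*Step 5: under (5), every class is retained.* Suppose an optimal classifier does not retain class $k$. By (5), there is a unit vector $u$ with $\langle u,\mu_k\rangle-2\epsilon>\langle u,\mu_j\rangle$ for all $j\ne k$. Replace $U_k$ by $\{x:\langle u,x\rangle\ge T+2\epsilon\}$, and intersect every other region with $\{x:\langle u,x\rangle\le T\}$. The sets stay separated, and the accuracy changes by at least
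$$
\pi_k\Phi\big(\langle u,\mu_k\rangle-2\epsilon-T\big)-\sum_{j\ne k}\pi_j\Phi\big(\langle u,\mu_j\rangle-T\big).
$$
This is positive for large $T$, because $\Phi(b-T)/\Phi(b'-T)\to\infty$ when $b>b'$. That contradicts optimality. An optimal linear classifier would therefore retain all classes, and the second claim follows from the first. ∎

### A.9 Proof of Corollary 11

**Corollary 11 (Characterization).** *An optimal linear classifier exists for every budget and prior vector if and only if the means are collinear or equidistant.*

*Proof.* Classes with zero prior can be deleted without lowering the accuracy of a classifier, and deleting them preserves linearity. Both geometries are inherited by subsets, so sufficiency follows from Theorems 5 and 6.

For necessity, apply Theorem 10 with a small budget and a prior supported on three classes. It shows that every triple of means is collinear or equilateral.

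Suppose the means are not all collinear, but some $\mu_i,\mu_j,\mu_k$ are. Choose a mean $\mu_l$ off their line. It forms an equilateral triangle with each pair of them, so $\mu_i,\mu_j,\mu_k$ are equidistant. This is impossible for three distinct points on a line. Hence every triple is equilateral, and the means are equidistant. ∎

### A.10 Proof of Proposition 12

**Proposition 12 (Loss of linear classifiers).** *For $K\ge3$ and any classifier $f$, some linear classifier has at most $K-1$ times the robust error of $f$ on each class.*

*Proof.* Write the robust error of $f$ on class $i$ as $\Phi(-r_i)$, with $r_i\in[-\infty,\infty]$, and let $J=\{i:r_i>0\}$. For $i\notin J$, this error is at least $1/2$, so the claimed bound holds for any classifier. If $|J|\le1$, a constant classifier suffices.

Otherwise, take distinct $i,j\in J$ and put $D_{ij}=|\mu_i-\mu_j|$. Translate these two classes toward each other by $\min\{\epsilon,D_{ij}/2\}$ each. By Lemma 3, their translated robust regions are disjoint up to a null set. The Neyman–Pearson lemma gives $r_i+r_j\le\max\{D_{ij}-2\epsilon,0\}$. Since $r_i,r_j>0$, the radii $R_i=r_i+\epsilon$ are finite and satisfy $R_i+R_j\le D_{ij}$.

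Predict the class $i\in J$ that minimizes $|x-\mu_i|^2-R_i^2$. This classifier is linear, because $|x|^2$ is common to all scores. The signed distance from $\mu_i$ to its separating hyperplane against $j$ is
$$
\frac{D_{ij}^2+R_i^2-R_j^2}{2D_{ij}}\ge R_i ,
$$
where the inequality follows from $D_{ij}-R_i\ge R_j$. A sample of class $i$ can therefore be placed on the wrong side of this hyperplane with probability at most $\Phi(-r_i)$. A union bound over $j$ completes the proof. ∎
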